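\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Fh}{\widehat{F}_n}
\newcommand{\oh}{\widehat{\omega}}

\begin{document}
\title{Non parametric estimation for random walks in random environment: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diel and Lerasle showed that the cumulative distribution function (c.d.f.) of an i.i.d.\ environment on $\Z$ can be estimated adaptively, at polynomial rates, from one trajectory of the random walk. We give a short proof of their theorem. Read from right to left, the sites from which the walk makes at least $M$ right steps carry an exactly i.i.d.\ sample, so an ordinary empirical c.d.f.\ can be used. The proof then needs only Hoeffding's inequality, the gambler's ruin formula, the law of large numbers and the central limit theorem. It treats the recurrent and transient regimes together and gives faster rates in both, under weaker assumptions.
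\end{abstract}

\noindent{\small {\bf Keywords and phrases:} random walk in random environment, non-parametric estimation, oracle inequalities, optional skipping.}

\section{Introduction}

The long time behavior of a random walk in random environment (RWRE) on $\Z$ has been known since the works of Solomon \cite{Sol}, Kesten, Kozlov and Spitzer \cite{KKS} and Sinai \cite{Sin}. This paper deals with the converse, statistical question: how well can the law $\nu$ of the environment be recovered from a single trajectory, stopped when it first hits the site $n$?

Adelman and Enriquez \cite{AE} proved that an infinite trajectory determines $\nu$, and parametric estimation was developed from \cite{CFLLM} onwards. Diel and Lerasle \cite{DL} obtained non-parametric rates. When the c.d.f.\ $F$ of $\nu$ is $\gamma$-H\"older, their estimator has uniform risk $O(\log n/\sqrt n)$ in the recurrent regime and $O((\log n/n)^{\gamma/(2\gamma+4\kappa)})$ in the transient one, $\kappa$ being the exponent of \cite{KKS}. Their work was extended to densities in \cite{HLM} and to trees in \cite{AD}; see \cite{DDZ} for a survey. We know of no other proof of their theorem.

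That proof has many ingredients. Moment estimators are derived from the transition kernel of a branching process with immigration, combined through binomial identities, controlled by a martingale inequality and selected by Lepskii's method \cite{Lep}. The number of sites that the estimators can use must then be bounded from below. In the transient regime, this takes the invariant law of the branching process, the tail and regeneration estimates of \cite{KKS} and a concentration inequality for geometrically ergodic chains \cite{DG}. In the recurrent regime, it takes a separate argument based on the Koml\'os--Major--Tusn\'ady coupling \cite{KMT}.

We replace all of this by three observations.
\begin{enumerate}
\item The number of right steps from a site depends only on the randomness at the sites to its right. Selecting sites according to this number therefore produces an i.i.d.\ sample, and no moments have to be estimated.
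\item Whether a site is selected can be certified inside a short window on its right, and disjoint windows are independent. This counts the selected sites in both regimes at once.
\item Projecting successively on the confidence intervals of the empirical c.d.f.'s gives an oracle inequality, with no selection rule to analyze.
\end{enumerate}
As a by-product, the recurrent rate improves to $\sqrt{\log n/n}$, and $4\kappa$ may be replaced by any number larger than $2\kappa$ in the transient rate. We do not discuss optimality.

Several ideas are borrowed. The selected sites are, up to a shift of the threshold by one, those used in \cite{DL}, and our bound on the bias is the argument of \cite{DL}, which follows Mnatsakanov \cite{Mna}. The recursion in Lemma~\ref{lem:local} is the one behind the branching process of \cite{KKS}. Lemma~\ref{lem:iid} is an instance of Doob's optional skipping \cite{Doob}; i.i.d.\ variables were extracted from the trajectory in a different way in \cite{AE}. The count uses Cram\'er's change of measure and Hoeffding's device for finitely dependent sums \cite[Section 5]{Hoe}. The projection step is a variant of the intersection of confidence intervals rule \cite{GN,Kat}, itself a form of Lepskii's method, and successive projections on confidence regions were used in $L^2$ by Alquier \cite{Alq}. What we need of these ideas is proved below.

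Section~\ref{sec:setting} describes the model and states the theorem. Section~\ref{sec:sample} extracts the i.i.d.\ sample. Section~\ref{sec:cdf} builds the estimator and states three lemmas, which are proved in Section~\ref{sec:proofs} together with the theorem. An appendix, not used in the proof, discusses a degenerate case of the statement in \cite{DL}.

\section{Setting}\label{sec:setting}

The environment $\omega=(\omega_x)_{x\in\Z}$ is i.i.d.\ with law $\nu$ on $(0,1)$ and c.d.f.\ $F$. Under the quenched law $\P_\omega$, the walk $(S_t)_{t\ge0}$ starts at $0$ and jumps from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. Averaging over $\omega$ gives the annealed law $\P^\nu$. Put $\rho_x=(1-\omega_x)/\omega_x$. We assume that one of the following holds:
\begin{equation}\label{H}\tag{$\mathbf H$}
\begin{cases}
\text{recurrent case:}&\E^\nu[\log\rho_0]=0\ \text{ and }\ 0<\E^\nu[(\log\rho_0)^2]<\infty;\\[2pt]
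\text{transient case:}&\E^\nu[\log\rho_0]<0\ \text{ and, for some }\kappa\in(0,\infty),\\
&\E^\nu[\rho_0^\kappa]=1\ \text{ and }\ \E^\nu[\rho_0^\kappa\log^+\rho_0]<\infty.
\end{cases}
\end{equation}
This is weaker than the assumption of \cite{DL}, where $\log\rho_0$ must also have exponential moments in the first case and be non arithmetic in the second. Since $\E^\nu[\log\rho_0]\le0$, the hitting times $T_n=\inf\{t:S_t=n\}$, $n\ge1$, are almost surely finite \cite{Sol}. We observe $S_{[0,T_n]}=(S_t)_{0\le t\le T_n}$.

All functions are considered on $[0,1]$. We say that $F$ is $\gamma$-H\"older if $\|F\|_\gamma<\infty$, where
\[
\|F\|_\gamma=\sup_{u\ne v}\frac{|F(v)-F(u)|}{|v-u|^\gamma}\quad(0<\gamma\le1),
\qquad
\|F\|_\gamma=\|F'\|_\infty+\|F'\|_{\gamma-1}\quad(1<\gamma\le2),
\]
$F$ being continuously differentiable in the second case.

For $n\ge1$ and $z>0$, Section~\ref{sec:cdf} defines an estimator $\Fh^z$. It is a function of $n$, $z$ and $S_{[0,T_n]}$ alone, and uses no knowledge of $\gamma$, of $\kappa$ or of the regime.

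\begin{theorem}\label{thm:main}
Assume \eqref{H}, and let $F$ be $\gamma$-H\"older with $\gamma\in(0,2]$. Let $\theta=0$ in the recurrent case, and let $\theta$ be any number larger than $\kappa$ in the transient case. There is a constant $C=C(\nu,\gamma,\theta)$ such that, for all $n\ge1$ and $z>0$,
\begin{equation}\label{eq:dev}
\P^\nu\left(\|\Fh^z-F\|_\infty\ge C\Big(\frac{z+\log 2n}{n}\Big)^{\frac{\gamma}{2\gamma+2\theta}}\right)\le e^{-z},
\end{equation}
and, for all $n\ge2$, the estimator $\Fh=\Fh^{\log n}$ satisfies
\begin{equation}\label{eq:exp}
\E^\nu\big[\|\Fh-F\|_\infty\big]\le C\Big(\frac{\log n}{n}\Big)^{\frac{\gamma}{2\gamma+2\theta}}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem 1 of \cite{DL} follows by taking $\theta=2\kappa$ in the transient case, and from $\sqrt{\log n}\le2\log n$ in the recurrent case. Its deviation bound is written with $z+\log n$ in place of $z+\log2n$. These differ by a factor at most $2$, unless $n=1$ and $z<\log 2$. For $n=1$ and $z\to0$, the bound as printed in \cite{DL} is trivial if the estimator may depend on $\nu$ and false otherwise; see the appendix. This is why we write $\log 2n$.
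\end{remark}

\section{Sampling of the environment}\label{sec:sample}

We construct the walk from coins tossed in advance. Given $\omega$, let $(\xi_{x,i})_{x\in\Z,\,i\ge1}$ be independent, $\xi_{x,i}$ being Bernoulli with parameter $\omega_x$. On its $i$-th visit to $x$, the walk steps to the right if $\xi_{x,i}=1$ and to the left otherwise. Under $\P^\nu$, the sequences $\xi_x=(\xi_{x,i})_{i\ge1}$, $x\in\Z$, are i.i.d. For $0\le x<y$, let $R_x^y$ be the number of steps from $x$ to $x+1$ up to time $T_y$.

\begin{lemma}\label{lem:local}
For $0\le x<y$, $R_x^y$ is almost surely a function of $(\xi_v)_{x<v<y}$.
\end{lemma}

\begin{proof}
Clearly $R_{y-1}^y=1$. Let $0<x<y$. Up to time $T_y$, the edge $\{x-1,x\}$ is crossed once more to the right than to the left, and the last step from $x$ goes to the right. Hence
\[
R_{x-1}^y=1+\text{number of zeros of $\xi_x$ before its $R_x^y$-th one},
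\]
and the claim follows by downward induction on $x$.
\end{proof}

For integers $n,M\ge1$, the selected sites and their number are
\[
I_n^M=\{0\le x<n:\ R_x^n\ge M\},\qquad N_n^M=|I_n^M|.
\]
Let $x_1>x_2>\cdots$ be the elements of $I_n^M\cup\{-1,-2,\dots\}$. The negative sites serve only to make this sequence infinite; its first $N_n^M$ terms form $I_n^M$.

\begin{lemma}\label{lem:iid}
Under $\P^\nu$, the sequences $\xi_{x_1},\xi_{x_2},\dots$ are i.i.d.\ copies of $\xi_0$.
\end{lemma}

\begin{proof}
Let $A$ be an event determined by $\xi_{x_1},\dots,\xi_{x_{k-1}}$. By Lemma~\ref{lem:local}, the event $A\cap\{x_k=x\}$ is determined by $(\xi_v)_{v>x}$, so it is independent of $\xi_x$. Thus, for any measurable set $B$,
\[
\P^\nu(A,\ x_k=x,\ \xi_x\in B)=\P^\nu(A,\ x_k=x)\,\P^\nu(\xi_0\in B).
\]
Summing over $x$ gives $\P^\nu(A,\ \xi_{x_k}\in B)=\P^\nu(A)\,\P^\nu(\xi_0\in B)$.
\end{proof}

\begin{remark}
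It matters that only right steps are counted. The total number of visits to $x$ does depend on $\xi_x$, and selecting the frequently visited sites biases the sample, as pointed out in \cite{AE}.
\end{remark}

\section{Estimation of the cumulative distribution function}\label{sec:cdf}

Let $\oh_x^M=\frac1M\sum_{i=1}^M\xi_{x,i}$, and let $F^M$ be the c.d.f.\ of $\oh_0^M$ under $\P^\nu$. If $x\in I_n^M$, the walk has left $x$ at least $M$ times by time $T_n$, so $\oh_x^M$ is observed. The set $I_n^M$ is non empty exactly when $M\le M^*=\max_{0\le x<n}R_x^n$. Fix $z>0$, write $L=z+\log2n$, and define, for $1\le M\le M^*$,
\[
\Fh^M(u)=\frac1{N_n^M}\sum_{x\in I_n^M}\ind{\oh_x^M\le u},
\qquad
r_M=\sqrt{\frac{L+2\log M}{N_n^M}}.
\]

\begin{lemma}\label{lem:risk}
\textup{(i)} The event $\Omega=\{\forall M\le M^*,\ \|\Fh^M-F^M\|_\infty\le r_M\}$ has probability at least $1-\frac34e^{-z}$.

\noindent\textup{(ii)} If $F$ is $\gamma$-H\"older with $\gamma\in(0,2]$, then $\|F^M-F\|_\infty\le\|F\|_\gamma M^{-\gamma/2}$ for all $M\ge1$.
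\end{lemma}

To combine these estimators, start from $G_0(u)=u$. For $M=1,\dots,M^*$ in turn, let
\[
G_M(u)=\text{the point of }\big[\Fh^M(u)-r_M,\ \Fh^M(u)+r_M\big]\text{ closest to }G_{M-1}(u).
\]
The estimator of Theorem~\ref{thm:main} is $\Fh^z=G_{M^*}$. Since $G_M(u)$ lies between $G_{M-1}(u)$ and $\Fh^M(u)$, it belongs to $[0,1]$. In particular $\|\Fh^z-F\|_\infty\le1$.

\begin{lemma}\label{lem:oracle}
If $F$ is $\gamma$-H\"older with $\gamma\in(0,2]$, then on $\Omega$,
\[
\|\Fh^z-F\|_\infty\le\min_{1\le M\le M^*}\big\{2r_M+\|F\|_\gamma M^{-\gamma/2}\big\}.
\]
\end{lemma}

To turn this oracle inequality into a rate, we need a lower bound on $N_n^M$.

\begin{lemma}\label{lem:count}
Assume \eqref{H} and let $\theta$ be as in Theorem~\ref{thm:main}. There are constants $c>0$ and $M_0$, depending only on $\nu$ and $\theta$, such that for all $M\ge M_0$ and $n\ge4\log^2M$,
\[
\P^\nu\big(N_n^M\le cnM^{-\theta}\big)\le\exp\Big(-\frac{cnM^{-\theta}}{\log^2M}\Big).
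\]
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:risk}}

\subsubsection*{Control of the random part}
Hoeffding's inequality \cite{Hoe} states that the mean of $k$ i.i.d.\ Bernoulli variables differs from its expectation by more than $\sqrt{t/k}$ with probability at most $2e^{-2t}$. By Lemma~\ref{lem:iid}, for fixed $M$, $k$ and $u$,
\[
\P^\nu\left(\Big|\frac1k\sum_{i=1}^k\ind{\oh_{x_i}^M\le u}-F^M(u)\Big|>\sqrt{\frac{L+2\log M}{k}}\right)\le\frac{2e^{-2L}}{M^4}.
\]
For $k=N_n^M$, the mean on the left is $\Fh^M(u)$. Both $\Fh^M$ and $F^M$ are c.d.f.'s of laws on $\{0,\frac1M,\dots,1\}$, so only the $M$ points $u=j/M$, $0\le j<M$, matter. A union bound over these points, over $1\le k\le n$ and over $M\ge1$ gives
\[
\P^\nu(\Omega^c)\le2ne^{-2L}\sum_{M\ge1}M^{-3}\le3ne^{-2L}\le\tfrac34e^{-z}.
\]

\subsubsection*{Control of the bias}
We have $F^M(1)=F(1)=1$. Let $u<1$ and $l=\lfloor Mu\rfloor+1\le M$. We may write $\xi_{0,i}=\ind{U_i<\omega_0}$, with $U_1,\dots,U_M$ i.i.d.\ uniform on $[0,1]$ and independent of $\omega_0$. Let $U$ be the $l$-th smallest of the $U_i$. Then $\oh_0^M\le u$ if and only if $\omega_0\le U$, so
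\[
F^M(u)=\E[F(U)].
\]
The variable $U$ is Beta$(l,M+1-l)$, with mean $\frac l{M+1}$ and variance at most $\frac1{4(M+2)}$. Hence
\[
|\E[U]-u|\le\frac1{M+1},\qquad\E[(U-u)^2]\le\frac1{4(M+2)}+\frac1{(M+1)^2}\le\frac1M,
\]
and $\E|U-u|^\gamma\le M^{-\gamma/2}$ by Jensen's inequality. This proves (ii) for $\gamma\le1$. For $\gamma>1$, Taylor's formula gives
\[
|\E[F(U)]-F(u)|\le\|F'\|_\infty|\E[U]-u|+\|F'\|_{\gamma-1}\E|U-u|^\gamma\le\|F\|_\gamma M^{-\gamma/2},
\]
which completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:oracle}}

Fix $u$ and $M\le M^*$, and put $b=\|F\|_\gamma M^{-\gamma/2}$. On $\Omega$, the interval used at any step $K$ contains $F^K(u)$. For $K=M$, this and Lemma~\ref{lem:risk}(ii) give $|G_M(u)-F(u)|\le2r_M+b$. For $K>M$, it shows that $G_K(u)$ lies between $G_{K-1}(u)$ and $F^K(u)$. As $|F^K(u)-F(u)|\le b$, we get
\[
|G_K(u)-F(u)|\le\max\big\{|G_{K-1}(u)-F(u)|,\ b\big\}.
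\]
The bound $2r_M+b$ therefore persists up to $K=M^*$.\qed

\subsection{Proof of Lemma~\ref{lem:count}}

\subsubsection*{The environment in one window}
Let $V_\ell=\log(\rho_1\cdots\rho_\ell)$. We claim that there is $c_0>0$ such that, for every large $M$, some integer $1\le\ell\le\log^2M$ satisfies
\begin{equation}\label{eq:window}
\P^\nu(V_\ell\ge\log M)\ge c_0M^{-\theta}.
\end{equation}
This is the only point where the two regimes are distinguished.

In the recurrent case, take $\ell=\lfloor\log^2M\rfloor$. By the central limit theorem, the left side of \eqref{eq:window} has a positive limit.

In the transient case, let $\widetilde\P$ make the $\omega_x$ i.i.d.\ with law $(\frac{1-a}a)^\kappa\nu(\mathrm da)$, which is a probability by \eqref{H}. Under $\widetilde\P$, the mean of $\log\rho_0$ is $\mu=\E^\nu[\rho_0^\kappa\log\rho_0]$. It is finite by \eqref{H}. It is positive because $t\log t>t-1$ for $t\ne1$, whence $\kappa\mu>\E^\nu[\rho_0^\kappa]-1=0$. Fix $s\in(1,\theta/\kappa)$ and take $\ell=\lceil s\mu^{-1}\log M\rceil$. By the law of large numbers, the event $A=\{\log M\le V_\ell\le\frac\theta\kappa\log M\}$ satisfies $\widetilde\P(A)\to1$ as $M\to\infty$. Then \eqref{eq:window} follows from
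\[
\P^\nu(A)=\widetilde\E\big[e^{-\kappa V_\ell}\mathbf 1_A\big]\ge M^{-\theta}\,\widetilde\P(A).
\]

\subsubsection*{The walk in one window}
For $x\ge0$, let $Y_x=\ind{R_x^{x+\ell+1}\ge M}$. By Lemma~\ref{lem:local}, $Y_x$ is a function of $\xi_{x+1},\dots,\xi_{x+\ell}$. Given $\omega$, by the gambler's ruin formula, a walk started at $x+1$ hits $x+\ell+1$ before $x$ with probability
\[
q=\big(1+\rho_{x+1}+\rho_{x+1}\rho_{x+2}+\dots+\rho_{x+1}\cdots\rho_{x+\ell}\big)^{-1}.
\]
Each step from $x$ to $x+1$ starts one such attempt, so $\P_\omega(Y_x=1)=(1-q)^{M-1}$ by the strong Markov property. When $\rho_{x+1}\cdots\rho_{x+\ell}\ge M$, this is at least $(1-1/M)^{M-1}\ge e^{-1}$. Hence, by \eqref{eq:window},
\[
\P^\nu(Y_x=1)\ge p:=e^{-1}c_0M^{-\theta}.
\]

\subsubsection*{Summing over the windows}
Let $m=\lfloor n/\ell\rfloor-1$. Since $n\ge4\ell$, we have $m\ge n/(2\ell)$. If $0\le x<m\ell$, then $x+\ell+1\le n$, so $Y_x=1$ implies $x\in I_n^M$. Thus
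\[
N_n^M\ge\sum_{j=0}^{\ell-1}\Sigma_j,\qquad\text{where}\quad\Sigma_j=\sum_{i=0}^{m-1}Y_{j+i\ell}.
\]
The terms of each $\Sigma_j$ are independent, because their windows are disjoint. By convexity of the exponential and $1-e^{-1}\ge\frac12$,
\[
\E^\nu\big[e^{-N_n^M/\ell}\big]\le\frac1\ell\sum_{j=0}^{\ell-1}\E^\nu\big[e^{-\Sigma_j}\big]\le\Big(1-\frac p2\Big)^m\le e^{-np/(4\ell)}.
\]
Markov's inequality gives $\P^\nu(N_n^M\le np/8)\le e^{-np/(8\ell)}$. Since $\ell\le\log^2M$, the lemma holds with $c=c_0/(8e)$.\qed

\subsection{Conclusion of the proof of Theorem~\ref{thm:main}}

Put $t=(n/L)^{1/(\gamma+\theta)}$, so that the threshold in \eqref{eq:dev} is $Ct^{-\gamma/2}$. Fix an integer $M_1\ge\max(M_0,1)$ such that $M^\gamma\ge\max(8,2/c)\log^2M$ for all $M\ge M_1$. If $t<M_1$, then \eqref{eq:dev} holds for any $C\ge M_1^{\gamma/2}$, because the error is at most $1$.

Otherwise let $M=\lfloor t\rfloor\ge M_1$. Since $L\ge\frac12$,
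\begin{equation}\label{eq:choice}
n\ge nM^{-\theta}\ge LM^\gamma\ge\tfrac12M^\gamma\ge4\log^2M.
\end{equation}
So Lemma~\ref{lem:count} applies, and
\[
\P^\nu\big(N_n^M\le cLM^\gamma\big)\le\exp\big(-cLM^\gamma/\log^2M\big)\le e^{-2L}\le\tfrac14e^{-z}.
\]
By Lemma~\ref{lem:risk}(i), the event $\Omega\cap\{N_n^M>cLM^\gamma\}$ has probability at least $1-e^{-z}$. By \eqref{eq:choice}, $\gamma\log M\le\log2n\le L$. On this event, therefore, $M\le M^*$ and $r_M^2\le c^{-1}(1+2/\gamma)M^{-\gamma}$, and Lemma~\ref{lem:oracle} yields
\[
\|\Fh^z-F\|_\infty\le\Big(2\sqrt{c^{-1}(1+2/\gamma)}+\|F\|_\gamma\Big)M^{-\gamma/2}.
\]
As $M\ge t/2$, this proves \eqref{eq:dev}.

Finally, let $n\ge2$ and $z=\log n$, so that $L\le3\log n$. The error being at most $1$, \eqref{eq:dev} bounds its expectation by $C(3\log n/n)^{\gamma/(2\gamma+2\theta)}+1/n$. The exponent is at most $\frac12$, so \eqref{eq:exp} follows after enlarging $C$.\qed

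\appendix
\section{The case $n=1$, $z\to0$}

For $n=1$ and $\gamma=1$, the deviation bound as printed in \cite{DL} reads
\begin{equation}\label{eq:one}
\P^\nu\big(\|f^z(S_{[0,T_1]})-F_\nu\|_\infty<C_\nu z^{1/(2+4\kappa)}\big)\ge1-e^{-z}\qquad\text{for all }z>0,
\end{equation}
where $F_\nu$ is the c.d.f.\ of $\nu$. It holds trivially with $f^z=F_\nu$. We show that it cannot hold for all admissible $\nu$ with maps $f^z$ that do not depend on $\nu$.

Suppose it does. Let $\nu_0$ be uniform on $(\frac13,1)$, and let $\mathcal V$ be the set of laws whose density with respect to $\nu_0$ takes values in $[\frac34,\frac54]$. For $\nu\in\mathcal V$, $F_\nu$ is Lipschitz, $\rho_0\le2$, $\E^\nu[\rho_0]\le0.9$, and $\E^\nu[\rho_0^s]\to\infty$ as $s\to\infty$, uniformly in $\nu$. So the assumptions of \cite{DL} hold with $\kappa$ bounded on $\mathcal V$. By \eqref{eq:one}, there is $a>0$ such that, for all $\nu\in\mathcal V$ and $z\le1$, the event $A=\{\|f^z(S_{[0,T_1]})-F_\nu\|_\infty<C_\nu z^a\}$ has $\P^\nu(A)\ge z/2$.

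By the gambler's ruin formula, the walk hits $-d$ before $1$ with probability at most $\E^\nu[\rho_{-d+1}\cdots\rho_0]\le0.9^d$. A path that avoids $-d$ steps from at most $d$ sites, so it is at most $(5/4)^d$ times more likely under $\P^\nu$ than under $\P^{\nu_0}$. Taking the least $d$ with $0.9^d\le z/4$, and using $4/5\ge0.9^3$, we get
\[
\P^{\nu_0}(A)\ge(4/5)^d\,z/4\ge c'z^4
\]
for an absolute constant $c'>0$. Hence, for each integer $C$, the set $\{F_\nu:\nu\in\mathcal V,\ C_\nu\le C\}$ contains at most $z^{-4}/c'$ points at mutual distances at least $2Cz^a$, the corresponding events $A$ being disjoint. Its Hausdorff dimension for the uniform distance is thus at most $4/a$. The same then holds for the countable union $\{F_\nu:\nu\in\mathcal V\}$. This is impossible, since that set is convex and infinite dimensional.

\end{document}
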